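# WORST-CASE ANGLES OF THE LIMIT SUBSPACE OF THE PRECONDITIONING BLOCK LANCZOS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

With exact inner solves, the preconditioning block Lanczos algorithm converges to the $j$-th eigenvalue $\lambda_j$ of a symmetric matrix. Its search space, however, need not capture the invariant subspace of the $j$ smallest eigenvalues. We determine how far apart the two can remain, over matrices of all orders. Suppose that $\lambda_j<\lambda_{j+1}$, that $p$ eigenvalues lie below $\lambda_j$, and that the preconditioners have condition number at most $\kappa$, $\kappa>1$, relative to the identity or to a positive definite shift of the matrix. The worst-case tangent of every principal angle is found up to absolute constant factors. For fixed $\kappa$ and $r\le p$, the $r$-th largest has exact order $\rho^{-p/r}$, where $\rho$ is the elliptic modulus with nome $1/\kappa$. If $p$ is free and a spread-to-gap ratio is at most $\Gamma$, $\Gamma\ge1$, the largest has exact order $\Gamma^\beta$, where $\beta=\frac1\pi\arcsin\frac{1-\rho}{1+\rho}$.

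*Key words:* eigenvalue, invariant subspace, principal angles, preconditioning, Lanczos method, elliptic modulus

## 1. Introduction

A positive definite preconditioner preserves the null space of a shifted symmetric matrix and the signs of its eigenvalues, but it moves the other eigenvectors. The preconditioned Lanczos method of Morgan and Scott [16] and the related iterations in [6, 11] seek one eigenvector, which becomes a null vector in the limit. The block method of Quillen and Ye [20] gives each Ritz vector its own shift. The preconditioning block Lanczos (PBL) algorithm of Dai and Lancaster [3] uses a single shift, the $j$-th Ritz value, for the whole block. They prove that this Ritz value converges to $\lambda_j$. Their theorems do not cover the lower Ritz values, although these also converge in their Table 4.1. We ask how much of the invariant subspace of $\lambda_1,\dots,\lambda_j$ a single shift delivers.

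The question reduces to one about two matrices. Let $H$ be symmetric and nonsingular with $p$ negative eigenvalues, and let $M$ be positive definite with condition number at most $\kappa$. How large can the angles be between the negative eigenspace of $H$ and that of the pencil $(H,M)$?

The theorems of Davis and Kahan [5] and their relative versions [7, 12, 15] bound such angles in terms of the size of the perturbation and a gap. When the spectrum is split by sign, Li's Frobenius-norm theorem [12] needs no gap. It bounds the sines by $O(\sqrt p\log\kappa)$ for $\kappa$ near 1, which is informative only while $p=O((\log\kappa)^{-2})$. In the spectral norm, related first-order estimates are known to lose a logarithm of the dimension; see McIntosh [14], Kahan [10] and Davies [4]. There is also the elementary bound $\sqrt\Gamma$ for the tangents, where $\Gamma$ is the ratio of spread to gap. We know of no earlier sharp result for large $p$ at fixed $\kappa$.

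We show that the worst-case tangent of the $r$-th largest angle equals
$$\rho^{-p/r}\left|\tan\left(\min\Big\{\frac\pi2,\ \frac{\log\kappa\,\log(p/r)}{2\pi}\Big\}+\frac{\mathrm i}{4}\log\kappa\right)\right|$$
up to a factor between $1/20$ and $16$, for all $\kappa>1$ and $1\le r\le p$. Here $\rho<1$ is the elliptic modulus with nome $1/\kappa$. Thus for every fixed $\kappa>1$, however close to 1, the largest angle can approach $\pi/2$ exponentially fast in $p$. The classical logarithm is the beginning of this growth. We also replace the exponent $1/2$ in $\sqrt\Gamma$ by the optimal one, which is exponentially small in $1/\log\kappa$ as $\kappa\to1$.

In section 2 we describe the limit of the algorithm and make the reduction. In section 3 we prove the upper and lower bounds. Section 4 gives consequences and examples.

## 2. The PBL Algorithm and Its Limit Subspace

Norms and condition numbers are spectral, and $s_1\ge s_2\ge\cdots$ denote singular values, padded with zeros when necessary. Let $A$ be real symmetric with eigenvalues $\lambda_1\le\cdots\le\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. Assume that
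$$\lambda_p<\lambda_{p+1}=\cdots=\lambda_j<\lambda_{j+1},\qquad p\ge1,\tag{1}$$
and put $\mathcal U=\operatorname{span}(x_1,\dots,x_j)$. As in the convergence analysis of [3], the inner Lanczos process is assumed to return exact eigenvectors. The algorithm then takes the following form.

**PBL Algorithm.** Choose $X^{(0)}\in\mathbf R^{n\times m}$ of rank $m\ge j$. For $k=0,1,\dots$:

1) Let $\mu_j^{(k)}$ be the $j$-th smallest Ritz value of $A$ on $\operatorname{span}X^{(k)}$.

2) Choose a symmetric positive definite matrix $M_k$.

3) Let the columns of $X^{(k+1)}$ be $M_k$-orthonormal eigenvectors of $(A-\mu_j^{(k)}I)x=\theta M_kx$ for the $m$ smallest $\theta$.

Since the shifted matrix is indefinite, we measure the preconditioners against a definite matrix $B$. We take either $B=A-\sigma I$ with $\sigma<\lambda_1$, or $B=I$. Let $\kappa>1$ and $\Gamma\ge1$ satisfy
$$\operatorname{cond}(B^{-1/2}M_kB^{-1/2})\le\kappa,\qquad \frac{\lambda_j-\lambda_1}{\lambda_{j+1}-\lambda_j}\cdot\frac{\lambda_{j+1}-\sigma}{\lambda_1-\sigma}\le\Gamma,\tag{2}$$
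where the factor containing $\sigma$ is omitted if $B=I$. Let $\psi_1^{(k)}\ge\cdots\ge\psi_j^{(k)}$ be the principal angles between $\mathcal U$ and $\operatorname{span}X^{(k)}$.

Now consider a real symmetric, nonsingular, indefinite matrix $H$ and a symmetric positive definite matrix $M$. In a suitable orthonormal basis,
$$H=\operatorname{diag}(-H_1,H_2),$$
where $H_1$ and $H_2$ are positive definite and $H_1$ has order $p$. Let $\mathcal E$ be the span of the first $p$ coordinate vectors. Let $\mathcal S=\mathcal S(H,M)$ be the span of the eigenvectors of $Hx=\theta Mx$ with $\theta<0$. Denote the principal angles between $\mathcal E$ and $\mathcal S$ by $\varphi_1\ge\cdots\ge\varphi_p$, and define
$$t_r(p,\kappa)=\sup\{\tan\varphi_r:\ \operatorname{cond}M\le\kappa,\ H_1\text{ has order }p\},$$
$$t^*(\Gamma,\kappa)=\sup\{\tan\varphi_1:\ \operatorname{cond}M\le\kappa,\ \|H_1\|\,\|H_2^{-1}\|\le\Gamma\}.$$
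The order of $H$ is unrestricted. Since $\mathcal S$ depends continuously on $M$, replacing $M$ by $M+\epsilon I$ shows that both suprema may be taken over $\operatorname{cond}M<\kappa$.

We shall use Ostrowski's theorem [8]: for nonsingular $L$, the $i$-th eigenvalue of $L^THL$ is that of $H$ times a factor between $\|L^{-1}\|^{-2}$ and $\|L\|^2$.

**Theorem 1.** *Assume (1), (2) and exact inner solves.*

*(a) We have $\psi_r^{(k)}\to0$ for $r>p$, and*
$$\limsup_{k\to\infty}\tan\psi_r^{(k)}\le t_r(p,\kappa)\quad(r\le p),\qquad \limsup_{k\to\infty}\tan\psi_1^{(k)}\le t^*(\Gamma,\kappa).\tag{3}$$

*(b) The first bound in (3) is the best possible in terms of $r,p,\kappa$, and the second is the best possible in terms of $\Gamma,\kappa$. This holds for either type of $B$, for any prescribed $j-p\ge1$ and $m-j\ge0$, and with $M_k$ independent of $k$.*

*(c) Let $M_k$ converge to a positive definite matrix $M$. If $M^{-1}x_i\in\mathcal U$ for all $i\le p$, then $\psi_1^{(k)}\to0$. For $m=j$ this condition is also necessary.*

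*Proof.* (a) Scaling $M_k$ does not change the subspaces, so we may assume that $M_k$ and $M_k^{-1}$ are bounded. Then $\mu_j^{(k)}\to\lambda_j$ by [3, Theorem 1]. It suffices to consider subsequences along which $M_k\to M$.

The pencil $(A-\lambda_jI,M)$ has exactly $j$ nonpositive eigenvalues. Let $\mathcal V$ be the span of their eigenvectors. The span of the $j$ lowest eigenvectors in Step 3 converges to $\mathcal V$, and adding further columns can only decrease the angles with $\mathcal U$.

Put $\mathcal N=\ker(A-\lambda_jI)$ and $\hat M=B^{-1/2}MB^{-1/2}$. On $\mathcal N^\perp\oplus\mathcal N$ we have
$$\hat A:=B^{-1/2}(A-\lambda_jI)B^{-1/2}=H\oplus0,\qquad \hat M^{-1}\hat A=\begin{pmatrix}M_0^{-1}H&0\\ *&0\end{pmatrix},$$
where $M_0^{-1}$ is the leading block of $\hat M^{-1}$. By (2), $\operatorname{cond}M_0\le\kappa$ and $\|H_1\|\|H_2^{-1}\|\le\Gamma$. The block form gives $B^{1/2}\mathcal V=\mathcal S(H,M_0)\oplus\mathcal N$.

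Since $H$ is negative definite on $\mathcal S(H,M_0)$, this subspace is the range of $\binom IY$ for some $Y$, and $\tan\varphi_r=s_r(Y)$. Write $B=\operatorname{diag}(B_1,B_2)$ on $\mathcal N^\perp$. Multiplication by $B^{-1/2}$ replaces $Y$ by $B_2^{-1/2}YB_1^{1/2}$, and $\|B_1\|\|B_2^{-1}\|\le1$. This proves (a).

(b) Take any pair $(H,M_0)$ with $\operatorname{cond}M_0<\kappa$. Let $\delta=\lambda_{\min}(H_2)$ and $c=\kappa\lambda_{\min}(M_0)>\|M_0\|$, and put
$$\hat A=H\oplus0_{j-p}\oplus\delta I_{m-j},\qquad \hat M=M_0\oplus cI_{m-p}.$$
By Ostrowski's theorem the positive eigenvalues of $(H,M_0)$ exceed $\delta/c$. Hence the $m$ lowest eigenvalues of $(\hat A,\hat M)$ are separated from the others, and their eigenvectors span $\mathcal S(H,M_0)\oplus\mathbf R^{m-p}$.

For $B=I$, take $A=\hat A$ and $M_k=\hat M$. Then $\psi_r^{(k)}\to\varphi_r$ for $r\le p$. For the other type, take
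$$B=(I-\epsilon\hat A)^{-1},\qquad A=\sigma I+B,\qquad M_k=B^{1/2}\hat MB^{1/2}$$
with small $\epsilon>0$. Then $\lambda_j=\sigma+1$ and $B^{-1/2}(A-\lambda_jI)B^{-1/2}=\epsilon\hat A$, so the limiting angles tend to $\varphi_r$ as $\epsilon\to0$. In both cases the ratio in (2) equals $\|H_1\|\|H_2^{-1}\|$.

(c) The condition says that $\mathcal U$ is invariant under $M^{-1}(A-\lambda_jI)$. Since $A-\lambda_jI$ is negative semidefinite on $\mathcal U$, this is equivalent to $\mathcal U=\mathcal V$. For $m=j$ the whole search space converges to $\mathcal V$. ∎

## 3. The Worst-Case Angles

Throughout this section,
$$\eta=\tfrac14\log\kappa,\qquad K=1+\sqrt2,\qquad \Omega=\{z\in\mathbf C:\ |z|+|z-1|<\cosh2\eta\}.$$
Let $f$ be the conformal map of the ellipse $\Omega$ onto the unit disk with $f(0)=0$ and $f'(0)>0$. It is real and increasing on the real axis, and it extends analytically across $\partial\Omega$. Put
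$$\rho=f(1),\qquad g=\frac{f-\rho}{1-\rho f},\qquad \beta=\frac12-\frac2\pi\arctan\sqrt\rho=\frac1\pi\arcsin\frac{1-\rho}{1+\rho}.\tag{4}$$
Schwarz's map of this ellipse onto the disk [17, Chapter VI] sends the foci to $\pm\sqrt{k_0}$, where $k_0$ is the elliptic modulus with nome $\kappa^{-2}$. Hence $\rho=2\sqrt{k_0}/(1+k_0)$. By Landen's transformation this is the modulus with nome $1/\kappa$:
$$\rho=\frac4{\sqrt\kappa}\prod_{\nu\ge1}\left(\frac{1+\kappa^{-2\nu}}{1+\kappa^{1-2\nu}}\right)^4.\tag{5}$$

We use three known results.

**(F1)** *Von Neumann's inequality* [19]. Let $\|C\|\le1$, with the spectrum of $C$ in the open unit disk. If $F$ is a bounded analytic matrix-valued function on the disk, then the block matrix $F(C)=[F_{ab}(C)]$ has norm at most $\sup\|F\|$.

**(F2)** *The complete form of the Crouzeix–Palencia theorem* [2], *with Paulsen's similarity theorem* [19]. Let the numerical range of $T$ lie in $\Omega$. If $\Phi$ is analytic and $|\Phi|\le1$ on $\Omega$, then $\Phi(T)=SCS^{-1}$ with $\|C\|\le1$ and $\operatorname{cond}S\le K$.

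**(F3)** *The annulus theorem of Crouzeix and Greenbaum* [1]. Let $\|Z\|<e^{2\eta}$ and $\|Z^{-1}\|<e^{2\eta}$. If $F$ is a bounded analytic scalar function on $e^{-2\eta}<|w|<e^{2\eta}$, then $\|F(Z)\|\le K\sup|F|$.

The recent improvement of the constant in (F3) to 2 in [13] would affect only our absolute constants.

The first two lemmas translate the problem into one about oblique projectors. An idempotent matrix $P$ is unitarily similar to a direct sum of blocks $0$, $1$ and $\left(\begin{smallmatrix}1&\sinh y\\0&0\end{smallmatrix}\right)$ with $y>0$. For the last block, $\|P\|=\cosh y$, $\|2P-I\|=e^y$, and the numerical range is $\{|z|+|z-1|\le\cosh y\}$; compare [21]. In particular,
$$\|P\|\le\cosh2\eta\iff\|2P-I\|\le e^{2\eta}.\tag{6}$$

**Lemma 1.** *Let $\operatorname{cond}M<\kappa$. Let $P$ be the $M$-orthogonal projector onto $\mathcal S(H,M)$, partitioned like $H$, and put $T=P_{11}$. Then:*

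*(a) $\|2P-I\|<e^{2\eta}$, and the numerical range of $T$ lies in $\Omega$.*

*(b) $H_1^{1/2}TH_1^{-1/2}$ is symmetric, with eigenvalues in $[1,\cosh^2\eta)$.*

*(c) The matrix $Y=P_{21}T^{-1}$ satisfies $s_r(Y)=\tan\varphi_r$ and $\|H_2^{1/2}YH_1^{-1/2}\|\le1$.*

*Proof.* The matrix $M^{1/2}(2P-I)M^{-1/2}$ is orthogonal, so $\|2P-I\|<\sqrt\kappa=e^{2\eta}$. The numerical range of $P$, and hence that of $T$, therefore lies in $\Omega$.

The kernel of $P$ is spanned by the eigenvectors with $\theta>0$. It is $H$-orthogonal to $\mathcal S$, and $H$ is positive definite on it. Thus $H-HP=(I-P)^TH(I-P)$ is symmetric positive semidefinite. Its leading block is $H_1T-H_1$. Together with (a), this gives (b).

The first block column of $P$ has rank $p$, so $\mathcal S$ is the range of $\binom IY$. Negativity of $H$ on $\mathcal S$ gives $Y^TH_2Y\preceq H_1$. ∎

**Lemma 2.** *Let $P$ be a real idempotent with $\|P\|\le\cosh2\eta$. Put $J=2P-I$ and $M=I+J^TJ$. Then $\operatorname{cond}M\le\kappa$, and the following hold.*

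*(a) Suppose that the range and kernel of $P$ are $H$-orthogonal, with $H$ negative definite on the range and positive definite on the kernel. Then $\mathcal S(H,M)=\operatorname{ran}P$.*

*(b) Suppose that $P$ is lower triangular, and let $H_\epsilon=\operatorname{diag}(h_a)$ with $h_a=(1-2P_{aa})\epsilon^a$. Then $\mathcal S(H_\epsilon,M)\to\operatorname{ran}P$ as $\epsilon\downarrow0$, while $\mathcal E=\operatorname{span}\{e_a:P_{aa}=1\}$.*

*Proof.* By (6) and $J^{-1}=J$, the eigenvalues of $M$ lie in $[1+\kappa^{-1},1+\kappa]$, so $\operatorname{cond}M\le\kappa$. The matrix $MJ=J+J^T$ is symmetric, and hence so is $MP$. Thus the range and kernel of $P$ are $M$-orthogonal, and (a) follows.

For (b) we use the standard behaviour of graded matrices; compare [22]. Write $M^{-1}=LL^T$ with $L$ lower triangular. Then $L^{-1}PL=L^T(MP)L$ is both symmetric and lower triangular. It therefore equals $\operatorname{diag}(P_{aa})$, and $\operatorname{ran}P=L\mathcal E$. Also, $\mathcal S(H_\epsilon,M)$ is $L$ times the negative eigenspace of $W=L^TH_\epsilon L$.

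By Ostrowski's theorem the eigenvalues of $W$ are $c_ah_a$, with $c_a$ between fixed positive constants. Let $y_a$ be corresponding orthonormal eigenvectors. Since $\|We_b\|=O(\epsilon^b)$, we have $e_b^Ty_a=O(\epsilon^{b-a})$ for $b>a$. Every limit point of the orthogonal matrix $[y_1,y_2,\dots]$ is therefore upper triangular, and hence diagonal. So the negative eigenspace of $W$ tends to $\mathcal E$. ∎

The function $z=\cos^2\zeta$ maps the strip $|\operatorname{Im}\zeta|<\eta$ onto $\Omega$. On $\partial\Omega$ define the weight $q(z)=|(1-z)/z|^{1/2}$. Its value at $z=\cos^2(x\pm\mathrm i\eta)$ is
$$\tau(x):=|\tan(x+\mathrm i\eta)|=\left(\frac{\cosh2\eta-\cos2x}{\cosh2\eta+\cos2x}\right)^{1/2}.$$
The function $\tau$ is even and $\pi$-periodic. On $[0,\pi/2]$ it increases from $\tanh\eta$ to $\coth\eta$. Define also
$$u(z)=\left(\frac{(z-1)f(z)}{z\,g(z)}\right)^{1/2}.\tag{7}$$
The quotient is analytic and has no zeros on $\overline\Omega$, and we choose the root that is positive on the real axis. Since $|u|=q$ on $\partial\Omega$, we have $\tanh\eta\le|u|\le\coth\eta$ on $\Omega$.

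**Lemma 3.** *(a) $|(\log\tau)'|\le\pi/(4\eta)$.*

*(b) Let $v$ be bounded and harmonic in the strip and continuous on its closure. Suppose that $v(x\pm\mathrm i\eta)\le\frac\pi{4\eta}(|x|-x_0)_+$, where $x_0\ge0$. Then $v(\mathrm iy)\le\log(1+e^{-\pi x_0/(2\eta)})$ for $|y|<\eta$.*

*(c) $u(0)\ge\frac12\coth\eta$.*

*Proof.* With $y=2\eta$,
$$|(\log\tau)'(x)|=\frac{2\cosh y\,|\sin2x|}{\sinh^2y+\sin^22x}.$$
If $\sinh y\le1$, this is at most $\coth y\le\sqrt2/y$. Otherwise it is at most $2/\cosh y\le2/(1+y^2/2)\le\sqrt2/y$. Since $\sqrt2<\pi/2$, (a) follows.

For (b), put $\epsilon=e^{-\pi x_0/(2\eta)}$ and
$$v_0(\zeta)=\tfrac12\log|1+\epsilon e^{\pi\zeta/(2\eta)}|+\tfrac12\log|1+\epsilon e^{-\pi\zeta/(2\eta)}|.$$
Both exponentials have nonnegative real part on the closed strip. So $v_0$ is harmonic there, and $v_0(\zeta)\ge\frac\pi{4\eta}(|\operatorname{Re}\zeta|-x_0)_+$. The maximum principle on long rectangles gives $v\le v_0$. Finally, $v_0(\mathrm iy)\le\log(1+\epsilon)$.

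For (c), take $v(\zeta)=\log\coth\eta-\log|u(\cos^2(\zeta+\pi/2))|$. By (a), it satisfies the hypothesis of (b) with $x_0=0$. Hence $v(0)\le\log2$. ∎

The next lemma is the source of both upper bounds.

**Lemma 4.** *In the setting of Lemma 1, let $\Phi$ be bounded and analytic on $\Omega$, with $\Phi(0)=0$. Then*
$$\|Y\Phi(T)\|\le K\operatorname*{ess\,sup}_{\partial\Omega}\,q|\Phi|.\tag{8}$$

*Proof.* Let $R=\operatorname{diag}(I_p,-I)$ and $Z=(2P-I)R$. Then $Z^{-1}=R(2P-I)$, so $\|Z^{\pm1}\|<e^{2\eta}$. Direct multiplication gives
$$\frac{Z+Z^{-1}+2I}4=\begin{pmatrix}T&0\\0&I-P_{22}\end{pmatrix},\qquad \frac{Z-Z^{-1}}4=\begin{pmatrix}0&-P_{12}\\P_{21}&0\end{pmatrix}.$$
The function $z=(w+w^{-1}+2)/4$ maps the annulus in (F3) onto $\Omega$. Put $F(w)=\frac14(w-w^{-1})\Phi(z)/z$. The lower left block of $F(Z)$ is $P_{21}T^{-1}\Phi(T)=Y\Phi(T)$. Moreover $F^2=(z-1)\Phi(z)^2/z$ is a bounded analytic function of $z\in\Omega$, with modulus $q^2|\Phi|^2$ on $\partial\Omega$. Now apply (F3) and the maximum principle. ∎

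For the lower bounds we use the following construction. Let $z(w)$ be analytic on the closed unit disk and map the circle into $\partial\Omega$. Let $\chi(w)$ be meromorphic on the closed disk, with $|\chi|=q(z)$ on the circle. Suppose that $z\chi$ and $(1-z)/\chi$ are analytic, and put
$$\Pi(w)=\begin{pmatrix}1\\ \chi\end{pmatrix}\begin{pmatrix}z&\ (1-z)/\chi\end{pmatrix}.\tag{9}$$
The product of the two factors in the reverse order is 1, so $\Pi$ is an analytic idempotent. On the circle,
$$\|\Pi\|^2=(1+q^2)\left(|z|^2+|1-z|^2q^{-2}\right)=(|z|+|1-z|)^2=\cosh^22\eta.$$
Let $C$ be as in (F1), with no eigenvalue at a pole of $\chi$. Then $\Pi(C)$ is idempotent, and
$$\|\Pi(C)\|\le\cosh2\eta,\qquad \operatorname{ran}\Pi(C)=\operatorname{ran}\begin{pmatrix}I\\ \chi(C)\end{pmatrix}.\tag{10}$$

**Theorem 2.** *Let $\kappa>1$ and $1\le r\le p$. Put $x_*=\min\{\frac\pi2,\frac{2\eta}\pi\log\frac pr\}$. Then*
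$$\frac1{20}\,\tau(x_*)\,\rho^{-p/r}\ \le\ t_r(p,\kappa)\ \le\ 16\,\tau(x_*)\,\rho^{-p/r}.\tag{11}$$

*Proof.* Write $x_0=\frac{2\eta}\pi\log\frac pr$, $\tau_*=\tau(x_*)$ and $t=t_r(p,\kappa)$.

*Upper bound.* We work in the setting of Lemma 1. Let $v$ be harmonic in $\Omega$ with boundary values $\log^+(q/\tau_*)$. Let $\tilde v$ be a harmonic conjugate, and put $\Phi=fe^{-v-\mathrm i\tilde v}$. Then $\Phi(0)=0$, $|\Phi|\le1$, and $q|\Phi|\le\tau_*$ on $\partial\Omega$. Lemma 4 gives $\|Y\Phi(T)\|\le K\tau_*$.

The function $v(\cos^2\zeta)$ satisfies the hypothesis of Lemma 3(b). For $x_0<\pi/2$ this follows from Lemma 3(a) and the monotonicity of $\tau$, and otherwise $v=0$. By Lemma 1(b), each eigenvalue $z$ of $T$ has the form $\cos^2(\mathrm iy)$ with $|y|<\eta$. Hence $v(z)\le\log(1+r/p)$ and $f(z)\ge\rho$, so
$$|\det\Phi(T)|\ge\rho^p(1+r/p)^{-p}.$$

Write $\Phi(T)=SCS^{-1}$ as in (F2). All singular values of $C^{-1}$ are at least 1, so $s_r(C^{-1})\le|\det C|^{-1/r}\le e\rho^{-p/r}$. Therefore
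$$s_r(Y)\le\|Y\Phi(T)\|\,s_r(\Phi(T)^{-1})\le eK^2\tau_*\rho^{-p/r},$$
and $eK^2<16$.

*First lower bound.* In (9), take $z=f^{-1}(w)$ and $\chi=u(z)/w$. The hypotheses hold because $z(0)=0$. The function $\Pi$ has real Taylor coefficients, and $\Pi(\rho)=\left(\begin{smallmatrix}1&0\\ *&0\end{smallmatrix}\right)$.

Any list of positive numbers is the list of singular values of a real triangular matrix whose diagonal entries all equal their geometric mean [9]. So there is a real lower triangular matrix $C$ of order $p$, with diagonal entries $\rho$, that has $r$ singular values equal to $\rho^{p/r}$ and the others equal to 1.

After the two groups of $p$ coordinates are interleaved, $\Pi(C)$ is lower triangular with diagonal $1,0,1,0,\dots$. By (10) and Lemma 2(b), $t\ge s_r(\chi(C))$. The function $\chi(w)-u(0)/w$ is analytic in the disk and bounded by $2\coth\eta$. Hence (F1) and Lemma 3(c) give
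$$t\ge\left(\tfrac12\rho^{-p/r}-2\right)\coth\eta.\tag{12}$$

*Second lower bound.* We use a truncated Hilbert matrix, in the manner of the classical examples [10, 14]. Let $d=\lfloor p/r\rfloor$. Let $V$ be strictly lower triangular of order $d$, with $V_{ab}=\gamma/(a-b)$ for $a>b$, where $0\le\gamma\le2\eta/\pi$. Hilbert's inequality gives $\|V-V^T\|\le\pi\gamma\le2\eta$.

Let $\alpha$ be the largest eigenvalue of $(V+V^T)/2$, with unit eigenvector $y$. The Rayleigh quotient of the vector of ones gives
$$\alpha\ge\gamma\Big(\sum_{a=1}^d\frac1a-1\Big)\ge\gamma\Big(\log\frac pr-1\Big).$$
We can therefore choose $\gamma$ so that $x_*-2\eta/\pi\le\alpha\le\pi/2$.

Put $G=\left(\begin{smallmatrix}0&-V\\V&0\end{smallmatrix}\right)$, and let $G_0$ be its skew-symmetric part. Then $\|G-G_0\|\le\eta$, so $\|e^{\pm G}\|\le e^\eta$. Thus $P=e^G\operatorname{diag}(I,0)e^{-G}$ satisfies $\|2P-I\|\le e^{2\eta}$. After interleaving, $P$ is lower triangular with diagonal $1,0,1,0,\dots$.

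The vector $\xi(s)=e^{-sG_0}e^{sG}\binom y0$ satisfies $\|\xi'\|\le\eta\|\xi\|$, so its direction turns by at most $\eta$ on $[0,1]$. Consequently $e^G\binom y0\in\operatorname{ran}P$ is within an angle $\eta$ of
$$e^{G_0}\binom y0=\binom{y\cos\alpha}{y\sin\alpha}.$$
So the largest angle between $\operatorname{ran}P$ and $\mathcal E$ is at least $\alpha-\eta$. Take the direct sum of $r$ copies of $P$ and an identity matrix of order $p-rd$. Lemma 2(b) gives
$$\arctan t\ge x_*-(1+2/\pi)\eta.\tag{13}$$

The same lemma, applied to $p$ copies of $\left(\begin{smallmatrix}1&0\\ \sinh2\eta&0\end{smallmatrix}\right)$, gives $t\ge\sinh2\eta\ge2\tanh\eta$. Hence
$$\tau(\arctan t)^2=\frac{t^2+\tanh^2\eta}{1+t^2\tanh^2\eta}\le\frac54t^2.$$
By (13), Lemma 3(a) and the monotonicity of $\tau$,
$$\tau_*\le e^{\pi/4+1/2}\,\tau(\arctan t)\le4.1\,t.\tag{14}$$

If $\rho^{-p/r}\le9/2$, the lower bound in (11) follows from (14). Otherwise it follows from (12), because $\tau_*\le\coth\eta$ and $\frac12-\frac49>\frac1{20}$. ∎

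The matrices $H_\epsilon$ used above have very small gaps. The next theorem determines how much a gap helps.

**Theorem 3.** *Let $\kappa>1$ and $\Gamma\ge1$, and let $\beta$ be given by (4). Then*
$$\tfrac13\rho\tanh\eta\;\Gamma^\beta\ \le\ t^*(\Gamma,\kappa)\ \le\ 7\coth\eta\;\Gamma^\beta.\tag{15}$$
*The lower bound holds even if $H$ is restricted to $\operatorname{cond}H\le\Gamma$.*

*Proof. Upper bound.* We work in the setting of Lemma 1. Put $N=\frac12\log\Gamma$ and
$$F(z)=\cos\Big(\frac{4N}\pi\operatorname{artanh}\sqrt{g(z)}\Big).$$
This is an even function of the square root, so it is analytic on $\Omega$. Since $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$ on the disk, we have $|F|\le\cosh N$. On $[1,\cosh^2\eta)$ we have $g\ge0$, so $|F|\le1$ there. Finally, $g(0)=-\rho$ gives $F(0)=\cosh((1-2\beta)N)$. Hence
$$|F|/F(0)\le\Gamma^\beta,\qquad F(0)\ge\tfrac12\Gamma^{1/2-\beta}.$$

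By Lemma 1(b) and (c), the two middle factors in
$$YF(T)=H_2^{-1/2}\,\big(H_2^{1/2}YH_1^{-1/2}\big)\,F\big(H_1^{1/2}TH_1^{-1/2}\big)\,H_1^{1/2}$$
have norm at most 1. Thus $\|YF(T)\|\le\sqrt\Gamma$. Lemma 4 with $\Phi=1-F/F(0)$ now gives
$$\|Y\|\le\|Y\Phi(T)\|+\frac{\|YF(T)\|}{F(0)}\le K(1+\Gamma^\beta)\coth\eta+2\Gamma^\beta\le7\coth\eta\;\Gamma^\beta.$$

*Lower bound.* First take $H=\operatorname{diag}(-1,1)$ and $P=(\cosh\eta,\sinh\eta)^T(\cosh\eta,-\sinh\eta)$. Lemma 2(a) gives
$$t^*(\Gamma,\kappa)\ge\tanh\eta.\tag{16}$$
This settles $\Gamma=1$.

For $\Gamma>1$, put $h=\pi^2/(2\log\Gamma)$. With indices $-l\le a,b\le l$, define
$$G=[\operatorname{sech}((a-b)h)],\qquad \Lambda=\operatorname{diag}(\tanh ah).$$
By Poisson summation, the symbol of the Toeplitz matrix $G$ is
$$\sum_{a\in\mathbf Z}\operatorname{sech}(ah)\,e^{\mathrm i\pi ay}=\frac\pi h\sum_{\nu\in\mathbf Z}\operatorname{sech}\big((y+2\nu)\log\Gamma\big).$$
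This function is positive, even and 2-periodic, and its logarithmic derivative is at most $\log\Gamma$ in modulus. Hence $G$ is positive definite and $\operatorname{cond}G\le\Gamma$. Also
$$G-\Lambda G\Lambda=[\operatorname{sech}(ah)\operatorname{sech}(bh)].$$
So $C=G^{1/2}\Lambda G^{-1/2}$ is a contraction, and $I-C^TC$ has rank one. Such contractions are the usual extremal matrices for bounds on inverses; see [18].

Put $c=\sqrt\rho$ and
$$\omega(w)=\frac{w-\mathrm ic}{1+\mathrm icw},\qquad z=g^{-1}(w^2),\qquad \chi=\frac{w\,u(z)}{\omega(w)}.$$
Since $z(\mathrm ic)=0$ and $z(0)=1$, the construction (9) applies. Take
$$P=\Pi(C),\qquad H=\operatorname{diag}(-G^{-1},G^{-1}).$$
Then $\operatorname{cond}H\le\Gamma$.

We check the hypotheses of Lemma 2(a). For real $w\in(-1,1)$ we have $z\ge1$ and $|\omega|^2=(w^2+\rho)/(1+\rho w^2)=f(z)$. By (7), $|\chi|^2=(z-1)/z<1$, and so $\Pi(w)=z\,(1,\chi)^T(1,-\bar\chi)$. Its range and kernel are spanned by $(1,\chi)^T$ and $(\bar\chi,1)^T$. These vectors are orthogonal for the Hermitian form $\operatorname{diag}(-1,1)$, which is negative on the first and positive on the second.

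With $S=\operatorname{diag}(G^{1/2},G^{1/2})$ we have $S^{-1}PS=\Pi(\Lambda)$ and $S^THS=\operatorname{diag}(-I,I)$. Hence $P$ and $H$ have the required properties over $\mathbf C$. Regarding the complex space as a real space of twice the dimension preserves these properties and all norms. By Lemma 2(a) and (10), $t^*(\Gamma,\kappa)\ge\|\chi(C)\|$.

We have $w/\omega=\mathrm ic/\omega+1+\mathrm icw$ and $|1/u|\le\coth\eta$. Thus (F1) gives
$$\|\chi(C)\|\ge\big(c\,\|\omega(C)^{-1}\|-2\big)\tanh\eta.\tag{17}$$
The matrix $I-\omega(C)^*\omega(C)$ is congruent to $I-C^TC$. So $\omega(C)$ is a contraction with all but one singular value equal to 1, and
$$\log\|\omega(C)^{-1}\|=-\log|\det\omega(C)|=\sum_{|a|\le l}\ell(ah),$$
where
$$\ell(x)=-\log|\omega(\tanh x)|=\operatorname{artanh}\frac{\sin\pi\beta}{\cosh2x}.$$

The function $\ell$ is positive, even and decreasing in $|x|$, and $\ell(0)=-\log c$. Its integral over $\mathbf R$ is $\pi^2\beta/2$. Indeed, the integral vanishes at $\beta=0$, and its derivative with respect to $\beta$ is
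$$\int_{\mathbf R}\frac{\pi\cos\pi\beta\,\cosh2x}{\sinh^22x+\cos^2\pi\beta}\,dx=\frac{\pi^2}2.$$
Comparing the sum with the integral,
$$\sum_{a\in\mathbf Z}\ell(ah)\ge\frac{\pi^2\beta}{2h}-\ell(0)=\log(c\,\Gamma^\beta).$$
Letting $l\to\infty$ in (17) gives $t^*(\Gamma,\kappa)\ge(\rho\Gamma^\beta-2)\tanh\eta$. Adding twice (16) and dividing by 3 proves (15). ∎

**Remark 3.1.** A simpler argument treats the smallest angle exactly. The first block column of $P$ is $\binom IY T$. It has norm at most $\cosh2\eta$, and $\det T\ge1$. Hence $\prod_r\sec\varphi_r\le\cosh^p2\eta$. Together with the $2\times2$ example in the proof of Theorem 2, this gives $t_p(p,\kappa)=\sinh2\eta$.

## 4. Consequences and Examples

By Theorem 1, the estimates (11) and (15) describe the worst limiting behaviour of the PBL algorithm with exact inner solves. They are the same for every number $m-j$ of additional columns.

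Formula (5) gives $\rho\sim4/\sqrt\kappa$ and $\beta\to1/2$ as $\kappa\to\infty$. The complementary modulus $\sqrt{1-\rho^2}$ has nome $e^{-\pi^2/\log\kappa}$. Hence, as $\kappa\downarrow1$,
$$\log\frac1\rho\sim8e^{-\pi^2/\log\kappa},\qquad \beta\sim\frac4\pi e^{-\pi^2/\log\kappa}.\tag{18}$$
Both quantities vanish faster than every power of $\kappa-1$, although they are positive for every $\kappa>1$.

**Corollary.** *(a) For fixed $\kappa>1$, $t_r(p,\kappa)^{r/p}\to1/\rho$ as $p/r\to\infty$.*

*(b) Let $\kappa\downarrow1$ and $\log\kappa\,\log(p/r)\to c\in[0,\infty]$. The worst-case angle $\arctan t_r(p,\kappa)$ tends to $0$ if $c=0$. It stays bounded away from $0$ and $\pi/2$ if $0<c<\pi^2$. It tends to $\pi/2$ if $c\ge\pi^2$.*

*Proof.* Part (a) follows from (11) and $\tanh\eta\le\tau\le\coth\eta$. If $c<\pi^2$, then $\rho^{-p/r}\to1$ by (18), and $\tau(x_*)\to\tan(c/(2\pi))$. If $c\ge\pi^2$, then $x_*\to\pi/2$ and $\tau(x_*)\to\infty$. Now apply (11). ∎

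Table 4.1 lists values obtained from the classical closed forms of the modulus. A preconditioner with $\kappa\approx5$ reduces the elementary exponent $1/2$ to about $0.002$.

**Table 4.1** Growth factor $1/\rho$ and gap exponent $\beta$

| $\kappa$ | $\rho$ | $1/\rho$ | $\beta$ |
|---|---|---|---|
| $e^{\pi/2}\approx4.8$ | $2^{5/4}(\sqrt2-1)$ | 1.015 | 0.0024 |
| $e^{\pi}\approx23$ | $1/\sqrt2$ | 1.414 | 0.055 |
| $e^{\pi\sqrt2}\approx85$ | $\sqrt2-1$ | 2.414 | 0.136 |
| $e^{2\pi}\approx535$ | $3-2\sqrt2$ | 5.828 | $1/4$ |

**Example 4.1.** Let $A=\operatorname{diag}(1,2,3)$, $m=j=2$ and
$$M_k^{-1}=\begin{pmatrix}5&0&3\\0&5&0\\3&0&5\end{pmatrix},$$
so that $\operatorname{cond}M_k=4$. The limit subspace is spanned by $(0,1,0)^T$ and $(3,0,1)^T$. The second Ritz value tends to $\lambda_2=2$. The first tends to $6/5$ instead of $\lambda_1=1$, and $\tan\psi_1^{(k)}\to1/3$.

**Example 4.2.** In Table 4.1 of [3], all four Ritz values converge. There $A$ and the preconditioners are diagonal, so the condition of Theorem 1(c) holds. For a general preconditioner, a run with one value of $j$ cannot be relied on for the lower eigenpairs. This supports the advice in [3, Remark 4.3] to run the algorithm for each desired index.

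## 5. Conclusions

With exact inner solves and $\lambda_j<\lambda_{j+1}$, the PBL algorithm captures the eigenspace of $\lambda_j$, but in general not the eigenvectors below it. For preconditioners of fixed quality $\kappa>1$, the worst-case tangent of the $r$-th limiting angle has exact order $\rho^{-p/r}$. When the spread-to-gap ratio is at most $\Gamma$, the worst-case tangent of the largest angle has exact order $\Gamma^\beta$. Both rates are determined by the conformal distance between the foci of one ellipse. The same results describe how far the negative eigenspace of a nonsingular symmetric form can rotate under a change of inner product. We have not determined the best constants in (11) and (15), and we have not treated early termination of the inner iteration.
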